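# Thin Layers, Full Cost: Weisfeiler–Leman on Graphs of Constant BFS Width

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-dimensional Weisfeiler–Leman algorithm ($k$-WL) is the usual measure of what higher-order graph neural networks can distinguish and count. Layer $k$-WL was proposed to obtain the same power cheaply, by processing two breadth-first layers at a time. We prove that thin layers give no such saving, whatever algorithm is used. For every fixed $k\ge3$ and $\varepsilon>0$, no deterministic multitape Turing machine decides $k$-WL equivalence in time $O(n^{k-1-\varepsilon})$, even when every layer has only $O(k)$ vertices. The bound is unconditional, its exponent equals the best known for unrestricted graphs, and the layer size is optimal up to a constant factor. Isomorphism of the same graphs takes linear time. The main tool is a thinning theorem, which converts any parity system into a pair of graphs with layers of size $O(k)$, at polylogarithmic cost in size and with no change in dimension. We also show that Layer $k$-WL misses pairs that $2$-WL distinguishes. On graphs generated from words by local rules, Layer $k$-WL recognizes only regular languages, whereas the WL hierarchy recognizes exactly the languages in P.

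## 1 Introduction

Graph Neural Networks (GNNs) are commonly compared through the Weisfeiler–Leman hierarchy (Morris et al., 2019). The hierarchy also describes their ability to count patterns: two graphs are $k$-WL equivalent exactly when they have equal homomorphism counts from all patterns of treewidth at most $k$ (Dvořák, 2010). The standard algorithm takes time $O(n^{k+1}\log n)$, and much work aims to keep its power at a lower cost.

Roy et al. (2023) approach this goal through locality. Their *Local $k$-WL* runs on the neighbourhood of a root. Their *Layer $k$-WL* sweeps this neighbourhood two BFS layers at a time, so for layers of bounded size it takes linear time and constant working space. Their Lemma 2 asserts that the sweep loses no expressive power. Behind this lies a question that does not depend on one algorithm: **can $k$-WL equivalence be decided quickly when the layers are thin?** A positive answer looks plausible, since such graphs have bounded degree and bounded pathwidth, and isomorphism yields to a single sweep.

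Earlier lower bounds do not address the question, because they do not bound the width. Grohe (1999) proved that $k$-WL equivalence is P-complete, and Lichter, Raßmann and Schweitzer (2025) obtained this with colour classes of size four. OpenAI (2026) proved an unconditional $n^{\Omega(k)}$ time bound. Curticapean, Liu, Neuen and Seppelt (2026) excluded time $O(n^{k-1-\varepsilon})$, which is the strongest bound known. The nearest result for bounded width that we know of concerns a different relation: simulation between transition systems is P-complete at bounded pathwidth (Ganardi, Göller and Lohrey, 2018).

We answer the question negatively. Our construction replaces each equation between distant variables by chains, each of which adds up a long word of variables from one shared pool of size $O(k)$. WL can recover the equation by following equal words in step. The small pool creates many other linear dependencies, but we choose the words so that $k$-WL cannot exploit them.

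### 1.1 Our Contributions

Below, $C$ is an absolute constant, and the *width* of a rooted graph is the size of its largest BFS layer.

1. **Thinning:** Every parity system becomes a pair of graphs of width at most $Ck$ and nearly linear size, with the same outcome in dimension $k$ (Theorem 2).
2. **Time:** At width $Ck$, deciding $k$-WL equivalence is P-complete for $k\ge2$ and impossible in time $O(n^{k-1-\varepsilon})$ for $k\ge3$. At width $(k+1)/2$ the rooted problem takes linear time (Theorem 3).
3. **Space:** Any test between $2$-WL and $k$-WL that makes a constant number of sweeps needs almost linear memory (Theorem 4). This disproves Lemma 2 of Roy et al. for every $k\ge2$.
4. **Comparative Expressiveness:** On locally generated graphs, Layer $k$-WL is a finite automaton, while the WL hierarchy captures P (Theorem 5). The least dimension that suffices for such a family is uncomputable (Corollary 2).

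**Outline of the paper:** Section 2 fixes notation, and Section 3 relates parity systems to graphs. Section 4 proves the thinning theorem. Section 5 encodes computations in parity systems. Sections 6 and 7 give the lower bounds and the comparison, and Section 8 concludes.

## 2 Preliminaries

Fix $k\ge2$ and put $p=k+1$. We write $[m]=\{1,\dots,m\}$. The notation $\tilde O$ hides constants and powers of logarithms that may depend on $k$. For a vector $y$ over $\mathbb F_2$, $|y|$ is its number of nonzero entries.

### 2.1 Graph Parameters

A rooted graph is a connected simple graph with a chosen vertex. Its *layer* $L_t$ consists of the vertices at distance $t$ from the root. A graph of width $w$ has pathwidth below $2w$ and degree below $3w$.

A rooted graph is given layer by layer, by the layer sizes and the adjacency matrices on $L_t\cup L_{t+1}$. For fixed width, adjacency lists can be produced from this in time $\tilde O(n)$, so our time bounds also apply to them.

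### 2.2 Weisfeiler–Leman, Local $k$-WL and Layer $k$-WL

In a round of the *bijective $p$-pebble game* on $G$ and $H$, Spoiler lifts one of $p$ pebble pairs, Duplicator chooses a bijection $f:V(G)\to V(H)$, and Spoiler places the pair on some $(v,f(v))$. Spoiler wins if there is no bijection or the pebbles fail to define a partial isomorphism.

**Theorem 1** (Cai, Fürer and Immerman, 1992; Hella, 1996). *$k$-WL distinguishes two possibly coloured graphs if and only if Spoiler wins the bijective $(k+1)$-pebble game on them.*

*Local $k$-WL* distinguishes two rooted graphs if $k$-WL distinguishes them after each vertex is coloured by its layer. Thus we take the neighbourhood to be the whole rooted graph. Let $\mathrm{WL}(k,w)$ be the problem of deciding this for graphs of width at most $w$. On all our hard instances, ordinary $k$-WL on the unrooted, uncoloured graphs gives the same answer.

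*Layer $k$-WL* runs $k$-WL on $L_t\cup L_{t+1}$ for $t=1,2,\dots$, and includes the colours from each stage in the initial colours of the next. To compare two graphs, it only needs to retain the joint colour partition of the tuples in their current layers, and one bit recording whether the histograms have differed. For fixed $k$ and $w$ this is constant memory.

## 3 Parity Systems and Their Graphs

A *parity system* $\Sigma$ has variables over $\mathbb F_2$, partitioned into *blocks* of one or two variables, and a set of linear equations called *axioms*. The *support* of an equation is the set of blocks whose variables occur in it. Every axiom has between $1$ and $k$ blocks in its support. The *size* of $\Sigma$ is its number of blocks and axioms.

**Definition 1.** The equations *derivable* in dimension $k$ form the least set that contains the axioms and is closed under the following rule. If $E$ is a sum of derivable equations supported in one set of at most $k+1$ blocks, and $|\operatorname{supp}E|\le k$, then $E$ is derivable. The system is *refutable* if $0=1$ is derivable.

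Let $D(S)$ be the span of the derivable equations supported in $S$. A *strip of height $c$* is a system whose blocks are arranged in columns of at most $c$ blocks, such that each axiom involves at most two blocks, from equal or consecutive columns.

The next lemma is a layered form of the construction of Cai, Fürer and Immerman.

**Lemma 1.** *A strip $\Sigma$ of height $c$ with $T$ columns gives uncoloured rooted graphs $G_\Sigma,H_\Sigma$ of width at most $6c+7$, with $T+2$ layers, for which the following are equivalent:*

1. *$\Sigma$ is refutable.*
2. *$k$-WL distinguishes the unrooted graphs.*
3. *Local $k$-WL distinguishes the rooted graphs.*

*The graphs do not depend on $k$, and they are isomorphic only if $\Sigma$ has a solution. Their subgraphs on $L_t\cup L_{t+1}$ depend only on columns $t-1,t,t+1$.*

*Proof.* We first build $H_\Sigma$, with root $v_0$. Column $t$ has a spine vertex $v_t$ and a mark $\mu_t$. For each of its blocks $b$, it also has a name $\nu_b$ and vertices $(b,\alpha)$ for $\alpha\in\mathbb F_2^b$. Add edges as follows.

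- Join $v_{t-1}$ to every vertex of column $t$.
- Join $\mu_t$ and the names of column $t$ in a path starting at $\mu_t$. Join $\nu_b$ to every $(b,\alpha)$.
- Join $(b,\alpha)$ to its column's mark if $\alpha$ satisfies all axioms with support $\{b\}$.
- If some axiom has support $\{b,b'\}$ with $b\ne b'$, join $(b,\alpha)$ to $(b',\alpha')$ whenever the pair satisfies all such axioms.

Finally attach four leaves to the root, three to each other spine vertex, two to each mark and one to each name. The graph $G_\Sigma$ is built in the same way with all right-hand sides set to zero.

Layer $t$ consists of column $t$ and the leaves attached one step earlier, which gives the width and locality statements. Colour refinement recognizes the kind of a vertex from its number of leaves. It then recovers the positions along the spine and along each path of names, and hence the block of every $(b,\alpha)$. So Duplicator loses unless she preserves blocks. Likewise an isomorphism preserves blocks, and the images of the vertices $(b,0)$ form a solution.

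(1)⇒(2). We show by induction on a derivable $E$ that Spoiler wins when pebbles pair $(b,0)$ with $(b,\sigma_b)$ for all $b\in\operatorname{supp}E$ and $\sigma$ violates $E$. For an axiom, either an edge between pebbled vertices or an edge to a mark is missing in $H_\Sigma$. For a sum formed inside $S$, Spoiler pebbles $(b,0)$ for the remaining $b\in S$, after which some summand is violated. Apply this to $0=1$.

(2)⇒(3) is immediate.

(3)⇒(1). Suppose $\Sigma$ is not refutable, so that the empty assignment solves $D(\emptyset)$. If $|S|\le k$, every equation of $D(S\cup\{b\})$ supported in $S$ is derivable. By linear algebra, every solution of $D(S)$ therefore extends to one of $D(S\cup\{b\})$.

Duplicator maintains a solution $\sigma$ of $D(S)$, where $S$ is the set of pebbled blocks. To form her bijection, she extends $\sigma$ separately to each block $b$, maps $(b,\alpha)$ to $(b,\alpha+\sigma_b)$, and fixes all other vertices. She keeps the extension for the block that Spoiler chooses. Since $\sigma$ satisfies every axiom on the pebbled blocks, the pebbles define a partial isomorphism that preserves layers. ∎

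## 4 Thinning

We now turn an arbitrary system into a strip of height $O(k)$. Reusing variables through an expander is the idea of hardness condensation (Razborov, 2016; Berkholz and Nordström, 2023), and iterated generators appear in Razborov (2015). Here we iterate down to a constant number of shared variables and evaluate the resulting sums along chains. Claim 1 below follows the pattern of the width argument of Ben-Sasson and Wigderson (2001).

Put $R=4p$, $K=p+2R+1$ and $M=2^{22}p$.

### 4.1 Expanding Words

**Lemma 2.** *For every $N$ there are alphabets $A_0,\dots,A_J$ with $|A_0|=M$ and $|A_J|\ge N$, and words $\varphi_j(a)\in A_{j-1}^{d_j}$ for $a\in A_j$, such that:*

1. *Every $d_j\ge8$, and $\prod_jd_j$ is polylogarithmic in $N$ for fixed $k$.*
2. *If $Y\subseteq A_j$ and $|Y|\le2R$, at least $d_j|Y|/2$ letters occur exactly once in the concatenation of the words $\varphi_j(a)$, $a\in Y$.*

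*Proof.* It suffices that any $s\le2R$ of the words, of length $d$, contain at least $3ds/4$ distinct letters. Suppose the current alphabet has $m\ge M$ letters. We have two ways to continue.

*Doubling.* Choose $2m$ independent random words of length $8$. If $s$ given words fail, more than $2s$ of their positions repeat an earlier letter. The probability that some $s$ words fail is thus at most
$$\binom{2m}{s}2^{8s}(8s/m)^{2s}\le(2^{17}s/m)^s\le4^{-s}.$$
These bounds sum to less than one, so a suitable choice exists.

*Lines.* Let $d=8R$ and $q=\lfloor m/(d(d+1))\rfloor$. Regard $[d]\times[(d+1)q]$ as part of the current alphabet. For $(a,b)\in[q]^2$, take the word whose $i$th letter is $(i,a+ib)$. Two such words share at most one letter, so $s\le2R$ of them contain at least $s(d-s)\ge3ds/4$ letters.

After $O_k(1)$ doublings, every lines step has $q^2\ge m^{3/2}$. Then $O(\log\log N)$ lines steps reach size $N$. ∎

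### 4.2 Rerouting Axioms

Let $W$ be a set of axioms of $\Sigma$, each involving at least two blocks. We define a system $\Sigma[W]$. It keeps the blocks of $\Sigma$ and the axioms outside $W$. It also has a *hub* block $\{h_z\}$ for each $z\in A_0$.

Write $e\in W$ as $f_1+\dots+f_s=c$, where the $f_i$ are nonzero forms on distinct blocks $b_i$. Reserve letters $(e,t,i)\in A_J$ for $t\in[K]$ and $i\in[s-1]$, choosing $A_J$ large enough that all reserved letters are distinct. For each $i\in[s]$, concatenate the $K$ *sections*
$$(e,t,i-1)\,(e,t,i),\qquad t=1,\dots,K,$$
omitting $(e,t,0)$ and $(e,t,s)$. Each reserved letter $(e,t,i)$ then occurs exactly twice, in words $i$ and $i+1$.

Expand word $i$ through $\varphi_J,\dots,\varphi_1$ to a word $z_1\cdots z_m$ over $A_0$. The *chain* $(e,i)$ consists of new blocks $\{u_\ell,u'_\ell\}$, $\ell\in[m]$, with axioms
$$u_1=0,\qquad u_\ell+u'_\ell=h_{z_\ell},\qquad u'_\ell=u_{\ell+1}\ \ (\ell<m),\qquad u'_m+f_i=c_i .$$
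Here $c_1=c$, and $c_i=0$ for $i>1$. The second kind are *read axioms*. The last is the *end axiom*, and we say that the chain *ends at* $b_i$.

**Lemma 3.** *$\Sigma[W]$ is refutable if and only if $\Sigma$ is refutable.*

*Proof.* For the "if" direction, we derive each $e\in W$. Start with the sum of the axioms $u_1=0$ of its $s$ chains. We maintain an equation with one variable from each chain.

Go through the letters $(e,t,i)$ in lexicographic order of $(t,i)$, and through the expansion of each from left to right. At each step, chains $i$ and $i+1$ are about to read the same hub variable. The sum of their two read axioms is derivable within three blocks and contains no hub variable. Adding it replaces $u$ by $u'$ in both chains. Then advance each of the two chains to its next block, if it has one, using one extra block at a time. Finally add the end axioms one at a time. This derives $e$ with at most $s+1$ blocks per step.

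For the converse, let $E(U)$ be the sum of a set $U$ of axioms of $\Sigma[W]$. We add such sets by symmetric difference. Each chain variable occurs in exactly two axioms, so:

> (∗) If a run of consecutive chain blocks avoids $\operatorname{supp}E(U)$, then $U$ contains all or none of the axioms involving these blocks.

A *level-$j$ segment* is the run of blocks produced by one occurrence of a letter of $A_j$ during the expansion. Let $y_j(U)\in\mathbb F_2^{A_j}$ be the sum of the letters of those level-$j$ segments whose first read axiom is in $U$. This is linear in $U$. Call $U$ *tame* if $|y_j(U)|\le R$ for all $j$.

**Claim 1.** *If $U_1,U_2$ are tame, $U=U_1+U_2$ and $|\operatorname{supp}E(U)|\le p$, then $U$ is tame.*

The vector $y_0(U)$ lists the hub variables of $E(U)$, so $|y_0(U)|\le p$. Suppose $|y_{j-1}(U)|\le R$. Let $\pi_j$ be the linear map sending $a\in A_j$ to the sum of the letters of $\varphi_j(a)$.

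By (∗), a level-$j$ segment that avoids the support contributes equally to $y_{j-1}(U)$ and to $\pi_jy_j(U)$. Each of the at most $p$ other segments affects at most $d_j$ coordinates of their difference. Since $|y_j(U)|\le2R$, Lemma 2 gives
$$d_j|y_j(U)|/2\le|\pi_jy_j(U)|\le R+pd_j .$$
Hence $|y_j(U)|\le3p\le R$. This proves the claim.

We next translate tame sets back to $\Sigma$. Let $U$ be tame and $S\supseteq\operatorname{supp}E(U)$, with $|S|\le p$. Call $t\in[K]$ *quiet* for $e$ if $S$ avoids section $t$ of every chain of $e$, and $y_J(U)$ vanishes on all letters $(e,t,i)$. At most $p+R$ indices are not quiet.

For a quiet $t$, the two occurrences of $(e,t,i)$ must cancel in $y_J(U)$. Together with (∗), this shows that $U$ contains all or none of the read axioms in section $t$ of the chains of $e$. Choose a quiet $t$ for each $e$, and set $\lambda_e=1$ or $0$ accordingly. We call
$$\sum_{e\in W}\lambda_e\,e+\sum_{e\in U\cap(\Sigma\setminus W)}e$$
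a *shadow* of $(U,S)$.

Obtain $\bar S$ from $S$ by deleting hub blocks and replacing each chain block by the block at which its chain ends. Then $|\bar S|\le|S|$. In the rest of the proof, $D$ refers to $\Sigma$. Shadows have three properties.

- **(a)** If chain $(e,i)$ avoids $S$, its end axiom belongs to $U$ exactly when $\lambda_e=1$. This follows from (∗).
- **(b)** Every shadow is supported in $\bar S$. Indeed, on an original block outside $\bar S$, property (a) shows that it has the same coefficients as $E(U)$, and these are zero.
- **(c)** Two shadows of $(U,S)$ differ by an element of $D(\bar S)$. By (a), $\lambda_e$ can depend on the choice of $t$ only if every chain of $e$ meets $S$. In that case $e$ is supported in $\bar S$.

Call $(U,S)$ *sound* if $U$ is tame and one of its shadows, hence every one, lies in $D(\bar S)$.

**Claim 2.** *Every equation $E$ derivable in $\Sigma[W]$ equals $E(U)$ for some $U$ with $(U,\operatorname{supp}E)$ sound.*

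For an axiom take $U=\{E\}$. All $\lambda_e$ vanish, so the shadow is $E$ if $E$ is an axiom of $\Sigma$, and is $0=0$ otherwise.

Now let $E=\sum_iE_i$ be derived inside $S$, and take sets $U_i$ by induction. A shadow of $(U_i,S)$ is also a shadow of $(U_i,\operatorname{supp}E_i)$, so each $(U_i,S)$ is sound.

If $(U,S)$ and $(U',S)$ are sound, then $U+U'$ is tame by Claim 1. Since $K>p+2R$, each $e$ has an index that is quiet for both sets, and therefore for their sum. With these indices the shadows add, so $(U+U',S)$ is sound. It follows that $(U,S)$ is sound for $U=\sum_iU_i$.

Put $S'=\operatorname{supp}E$. A shadow of $(U,S)$ lies in $D(\bar S)$ and is also a shadow of $(U,S')$. By (b) it is supported in $\overline{S'}$, which has at most $k$ blocks. It is therefore derivable and lies in $D(\overline{S'})$. This proves the claim.

Apply Claim 2 to $0=1$. Here $S=\emptyset$, so the shadow has empty support by (b) and right-hand side $1$ by (a). Thus $\Sigma$ is refutable. ∎

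### 4.3 The Thinning Algorithm

**Algorithm 1: Thinning**

1. Input: a system $\Sigma$, with its blocks in any order.
2. Form $\Sigma[W]$, where $W$ contains all axioms with at least two blocks.
3. For each original block $b$ in order, write out the chains ending at $b$ one after another, one block per column. If there are none, use one column.
4. Put a copy of $b$ in each of these columns, and a copy of every hub block in every column. Equate corresponding variables of consecutive copies.
5. Write each read or end axiom on the copies in its own column. Write the axioms with support $\{b\}$ on the first copy of $b$.
6. Return the resulting strip $\Sigma^*$.

**Runtime and space requirements:** A system of size $N$ gives at most $kN$ chains, each of polylogarithmic length. The doubling steps of Lemma 2 are fixed tables for fixed $k$, and the lines steps use arithmetic on $O(\log N)$ bits. Grouping the chains by their ends is a sort. So the algorithm can be implemented in time $\tilde O(N)$ on a multitape machine, and it can also be implemented in logarithmic space.

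**Theorem 2 (Thinning).** *There is an absolute constant $C$ such that the following holds for every $k\ge2$. From a parity system $\Sigma$ of size $N$ one can construct, in time $\tilde O(N)$ or in logarithmic space, two uncoloured rooted graphs of width at most $Ck$ with $\tilde O(N)$ vertices. Each of $k$-WL and Local $k$-WL distinguishes them if and only if $\Sigma$ is refutable in dimension $k$.*

*Moreover, if all axioms have at most two blocks and $\Sigma$ is refutable in dimension $2$, then $2$-WL distinguishes the same graphs.*

*Proof.* Identifying the copies of each block maps a derivation in $\Sigma^*$ to one in $\Sigma[W]$, since supports do not grow. Conversely, the equalities between any copy and the first copy are derivable with three blocks per step. They move every axiom of $\Sigma[W]$ onto first copies, again with three blocks per step. By Lemma 3, $\Sigma^*$ is therefore refutable exactly when $\Sigma$ is.

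The strip has height at most $M+2$, so Lemma 1 applies with $C=2^{26}$. Under the last hypothesis, all the derivations used to transfer a refutation of $\Sigma$ need only three blocks per step, and Lemma 1 applies in dimension $2$. ∎

## 5 Simulating Computations

Curticapean et al. (2026) represent a variable as a sum over $k$ coordinates, one of which is a checksum, and make $k$-WL perform unit propagation on these sums. We follow that scheme. Thinning needs blocks of constant size, so we use large girth in place of their mask gadgets and give a full proof.

### 5.1 Counter Programs

A *program of range $n$* has $k-1$ counters with values in $I=\{0,\dots,n-1\}$. It has finitely many states, including distinct states $q_{\rm acc}$ and $q_{\rm start}$. A *rule* consists of a state $q$, two *premises* $(q_1,\delta_1),(q_2,\delta_2)$ with $\delta_1,\delta_2\in\mathbb Z^{k-1}$, and a *guard* $X=X_1\times\dots\times X_{k-1}$. We require that $X$, $X+\delta_1$ and $X+\delta_2$ lie in $I^{k-1}$, and that $q_{\rm start}$ occurs in no premise.

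The *accepted* configurations are defined inductively, starting from $(q_{\rm acc},0)$. A rule *fires* at $a\in X$ if $(q_1,a+\delta_1)$ and $(q_2,a+\delta_2)$ are accepted, and then $(q,a)$ is accepted. The program *accepts* if $(q_{\rm start},0)$ is accepted. Its size is its number of states and rules.

**Lemma 4.** *From a program of range $n$ and size $s$ one can construct a parity system of size $n\,s^{O_k(1)}$ that is refutable if and only if the program accepts. The construction can be done in time $\tilde O(n)\,s^{O_k(1)}$ or in logarithmic space.*

*Proof.* **The template.** Form a bipartite multigraph $\Omega_0$ of *wires* and *gates*. There is a wire for each state and a wire $y_\rho$ for each rule $\rho$. Each rule has two gates of degree three. The first has edges to $q_1,q_2,y_\rho$, with *shifts* $\delta_1,\delta_2,0$. The second has two edges to $y_\rho$ and one to $q$, all with shift $0$.

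We take a cover $\Omega$ of $\Omega_0$ with girth above $30p$, by the method of Margulis (1982). The matrices $A=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $B=A^{\mathsf T}$ freely generate a free group, so the matrices $g_i=A^iBA^{-i}$ satisfy no nontrivial relation. Use the vertex set $V(\Omega_0)\times\mathrm{SL}_2(\mathbb Z/r)$. Lift the $i$th edge, from gate $x$ to wire $y$, to the edges from $(x,\gamma)$ to $(y,\gamma g_i)$.

A cycle of length at most $30p$ gives a nonempty reduced word in the $g_i$ that is the identity modulo $r$. Over $\mathbb Z$ it is not the identity, and its entries are bounded by $s^{O(p)}$. So a large enough $r=s^{O(p)}$ excludes such cycles.

**The system.** Extend each $a\in\mathbb Z^{k-1}$ by the checksum $a_k=a_1+\dots+a_{k-1}$. Any $k-1$ coordinates then determine the remaining one.

For $i\in[k]$, consider the graph on $V(\Omega)\times\mathbb Z$ in which an edge from gate $x$ to wire $y$ with shift $\delta$ joins $(x,t)$ to $(y,t+(\delta)_i)$. It covers $\Omega$, so its girth exceeds $30p$. *Row $i$* is its subgraph induced by the following vertices:

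- the wires with $t\in I$ if $i<k$, or with $0\le t\le(k-1)(n-1)$ if $i=k$;
- the gates whose three wires are kept and which, if $i<k$, have $t$ in the set $X_i$ of their rule.

Each wire of a row is a block with one variable. Each gate is a block with two variables, and its three nonzero linear forms are assigned to its three edges. Each edge gives the axiom that its form equals its wire.

A *product wire* $z=(y,a)$ has the component $z_i=(y,a_i)$ in row $i$, and its *value* is $\sum_iz_i$. A *product gate* $(x,a)$ is defined likewise. It is *present* if all its components are kept, which happens exactly when $a$ satisfies the guard.

We add axioms giving value $0$ to $(y,0)$ for every lift $y$ of $q_{\rm acc}$. We also add one axiom giving value $1$ to $z^*=(y^*,0)$, for a fixed lift $y^*$ of $q_{\rm start}$.

**An accepting program gives a refutation.** Suppose value $0$ has been derived for two wires of a present product gate. Move both equations onto the gate, one row at a time. Add them there, and move the result to the third wire. Each step uses at most $k+1$ blocks. By induction, value $0$ is derivable for $(y,a)$ whenever $y$ lifts $q$ and $(q,a)$ is accepted. If the program accepts, this contradicts the axiom for $z^*$.

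**A rejecting program gives none.** *Mark* the product wires just described, the wires $(y,a)$ where $y$ lifts $y_\rho$ and $\rho$ fires at $a$, and also $z^*$. If two wires of a present product gate are marked, then its rule fires. Hence:

> (†) If two wires of a present product gate are marked, then all three are marked and none is $z^*$.

Call a linear form in one row *null* if it is the sum of the edge axioms of a forest, possibly empty. Its support consists of the wires of odd degree and the gates of degree one or two in the forest. In particular it includes all leaves. A forest has no more vertices of degree three than leaves. So a forest whose support has at most $2p$ blocks has at most $4p$ gates and at most $12p$ edges. This gives three facts.

- **(N1)** A sum of null forms supported in one set of at most $2p$ blocks is null. Indeed, the sum of two such forests has at most $24p$ edges and is again a forest.
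- **(N2)** If $y$ is a wire and $y+f$ is null, then $f\ne0$. If $f$ is supported on one block $b\ne y$, then $b$ is a gate adjacent to $y$, because the forest is a path with no interior gate.
- **(N3)** If a null form has at most $2p$ blocks in its support, each of them is within distance $12p$ of another.

Write an equation as $\sum_if_i=c$, with $f_i$ in row $i$. It is *trivial* if all $f_i$ are null and $c=0$. It *represents* a marked wire $z$ if all $f_i+z_i$ are null and $c=1$ exactly when $z=z^*$. Call it *good* in either case. The axioms are good, and $0=1$ is not, by (N2). It remains to show that derivation steps preserve goodness.

Let $E$ be a sum of good equations supported in $S$, where $|S|\le k+1$ and $|\operatorname{supp}E|\le k$. Choose a represented wire for each nontrivial summand, and let $Z$ be the set of these wires. If $|Z|\le1$, then $E$ is good by (N1). So suppose $|Z|\ge2$.

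By (N2), $S$ meets every row. Thus some row $j$ contains at most two blocks of $S$, and every other row $i$ contains exactly one block $b_i$. For $z\in Z$ and $i\ne j$, either $b_i=z_i$ or $b_i$ is a gate adjacent to $z_i$.

Since $\Omega$ has no parallel edges, two members of $Z$ over the same wire of $\Omega$ agree outside row $j$. They are then equal, by the checksum. So the members of $Z$ lie over distinct wires, and every $b_i$ is a gate over their common neighbour $x$ in $\Omega$. This neighbour is unique because $\Omega$ has no $4$-cycle. The checksum completes the $b_i$ to a product gate $(x,a)$ and shows that $Z$ is contained in its three wires.

Write $E$ as $\sum_if_i=c$, and let $Z'\subseteq Z$ contain the wires chosen an odd number of times. As $p+3\le2p$, (N1) shows that each $f_i+\sum_{z\in Z'}z_i$ is null. Also $c=1$ exactly when $z^*\in Z'$. If $|Z'|\le1$, then $E$ is good. Otherwise there are two cases.

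*Case 1: the gate is present.* In each row the sum of its three wires is null. By (†) and (N1), $E$ is trivial if $|Z'|=3$ and represents the third wire if $|Z'|=2$.

*Case 2: the gate is missing from row $j$.* By the girth bound, the wires $z_j$, $z\in Z'$, are pairwise more than $24p$ apart in that row. Each lies in $\operatorname{supp}f_j$ or, by (N3), within $12p$ of it. Hence $2\le|Z'|\le|\operatorname{supp}f_j|\le2$. In every other row, $f_i$ plus the third wire is null, so $f_i\ne0$. Then $E$ involves $k+1$ blocks, a contradiction. ∎

### 5.2 Turing Machines

The next lemma is an alternating form of the multiscale simulation of Pippenger and Fischer (1979).

**Lemma 5.** *Fix a deterministic multitape machine running in time $O(\ell^{k-1})$. From an input of length $\ell$ one can construct, in time $\tilde O(\ell)$, a program of range $O(\ell)$ and polylogarithmic size that accepts if and only if the machine does.*

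*Proof.* Let the machine idle after halting, and let $T=O(\ell^{k-1})$ be a power of two exceeding its running time. Take the range $n=O(\ell)$ to be a sufficiently large power of two.

The counters then provide $\log T$ bits of memory, plus any desired constant. A guard can test a bit, or test the input symbol addressed by the first counter. A shift can flip a bit of known value. States hold a further $O(\log\log T)$ bits. A choice of rules gives existential branching, and two premises give universal branching. A successful branch clears the counters and enters $q_{\rm acc}$.

Let $P(t)$ be the position of the head on a given tape at time $t<T$, written in two's complement, with $P(0)=0$. The program verifies three kinds of claims:

1. The transition taken at time $t$ is $\theta$.
2. A given bit of $P(t)$ is $\beta$.
3. At time $t$, cell $P(t)+u$ contains $\sigma$. This claim carries a scale $j$ with $2^j\mid t$, $2^j\le T$ and $|u|\le2^{j+2}$.

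The third kind fits in memory because $t/2^j$ and $u$ together need $\log T+O(1)$ bits. Whenever the program needs the answer to another claim, it guesses the answer and verifies it in a separate universal branch, which may overwrite the memory.

A claim of the first kind is checked from the previous transition, or the initial state, and the scanned symbols, for which $j=u=0$. A claim of the second kind is immediate for $t=0$. Otherwise it is checked from the previous transition and the bits of $P(t-1)$, using a carry. For the third kind, apply the first case that fits.

- If $t=0$, inspect the initial tape.
- If $|u|>2^{j+1}$, choose $\Delta\in\{2^j,2^{j+1}\}$ with $2^{j+1}\mid t-\Delta$. The head has not visited the cell during the last $\Delta$ steps. Pass to time $t-\Delta$, scale $j+1$ and offset $u+P(t)-P(t-\Delta)$. The new offset has absolute value at most $2^{j+3}$ and is computed in place, bit by bit.
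- If $j>0$, decrease $j$ by one.
- Otherwise $j=0$ and $|u|\le2$. If the previous transition wrote to the cell, compare its symbol with $\sigma$. If not, pass to time $t-1$, where the offset has absolute value at most $3$.

Only true claims can be verified. All true claims can be verified, by induction on $t$: for fixed $t$, treat the second kind, then the third by increasing $j$, then the first. The program starts by verifying that the transition at time $T-1$ is taken from an accepting state. ∎

## 6 Time and Space Requirements of Local $k$-WL

### 6.1 Time

**Theorem 3.** *Let $k\ge2$, and let $C$ be as in Theorem 2.*

1. *For every fixed $w$, isomorphism of rooted graphs of width at most $w$ is decidable in linear time. So is $\mathrm{WL}(k,w)$ if $w\le(k+1)/2$.*
2. *$\mathrm{WL}(k,Ck)$ is P-complete under logarithmic-space reductions.*
3. *If $k\ge3$ and $\varepsilon>0$, no deterministic multitape Turing machine decides $\mathrm{WL}(k,Ck)$ on $n$-vertex graphs in time $O(n^{k-1-\varepsilon})$.*

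*Parts 2 and 3 also hold for ordinary $k$-WL on the same graphs without roots.*

*Proof.* (1) Sweep the layers, keeping the set of bijections between the current layers that extend to an isomorphism of the parts read so far. This takes constant memory and constant time per layer. If $2w\le k+1$, Spoiler can pebble all of $L_t\cup L_{t+1}$ for successive $t$, keeping the shared layer pebbled. If Duplicator survives, her answers form a rooted isomorphism. So equivalence coincides with isomorphism.

(2) The problem is in P. A monotone circuit with given inputs is a program of range $1$: circuit gates are states, and conjunctions and disjunctions are expressed by rules. Monotone circuit value is P-complete (Goldschlager, 1977). Apply Lemma 4 and Theorem 2.

(3) We may assume $\varepsilon<1$. By the time hierarchy theorem (Hennie and Stearns, 1966), some language is decidable in time $O(\ell^{k-1})$ but not in time $O(\ell^{k-1-\varepsilon/2})$. Lemmas 5 and 4 and Theorem 2 reduce it, in time $\tilde O(\ell)$, to instances of $\mathrm{WL}(k,Ck)$ with $\tilde O(\ell)$ vertices. The supposed algorithm would decide it in time $\tilde O(\ell^{k-1-\varepsilon})$, a contradiction. ∎

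### 6.2 Space

A *sweeping algorithm* reads the layers of two graphs side by side, in passes that may run in either direction. It may be randomized and nonuniform, and it may compute without limit at each layer. Only the memory carried from one layer to the next is counted. This includes learned layerwise models whose state has finite precision.

**Theorem 4.** *Fix $k\ge2$. Suppose a sweeping algorithm on graphs of width at most $Ck$ reports, with probability at least $2/3$, "different" whenever $2$-WL distinguishes the graphs, and "same" whenever Local $k$-WL does not. Then, for infinitely many $n$, its number of passes times its memory in bits is at least $n/(\log n)^{O_k(1)}$.*

*Proof.* For $X,Y\subseteq[N]$, take one-variable blocks in the order $x_1,\dots,x_N,o,y_1,\dots,y_N$, with axioms
$$x_i=y_i\ \ (i\in[N]),\qquad x_i=0\ \ (i\in X),\qquad y_i=1\ \ (i\in Y).$$
If $X$ and $Y$ intersect, the system is refutable in dimension $2$. Otherwise it has a solution and is not refutable in any dimension.

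Apply Theorem 2 to obtain graphs with $n=\tilde O(N)$ vertices. Their layout does not depend on $X$ or $Y$. The set $X$ affects only edges before the column of $o$, and $Y$ affects only edges after it. Two players holding $X$ and $Y$ can therefore decide disjointness by simulating the algorithm and sending its memory at most twice per pass. Bounded-error protocols for disjointness need $\Omega(N)$ bits (Kalyanasundaram and Schnitger, 1992). ∎

**Corollary 1.** *For every $k\ge2$, there are rooted graphs of width at most $Ck$ that $2$-WL distinguishes and Layer $k$-WL does not.*

*Proof.* Layers are colour classes for Local $k$-WL, so its stable colouring refines every stage of Layer $k$-WL. This is Lemma 1 of Roy et al. If the corollary failed, Layer $k$-WL would thus satisfy the hypothesis of Theorem 4 with one pass and constant memory. ∎

In particular, Lemma 2 of Roy et al. is false. Its proof would have to combine winning Duplicator strategies for consecutive pairs of layers, and these need not agree on the shared layer.

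## 7 Theoretical Comparison of Layer $k$-WL and Local $k$-WL

We now measure the gap between the two methods on graphs generated from words.

**Definition 2.** A family $(G_x)$ of rooted graphs, indexed by the words over a finite alphabet, is *locally generated* if there are constants $w,c$ with the following properties. Each $G_x$ has width at most $w$ and at most $|x|+c$ layers. The sizes of $L_t,L_{t+1}$ and the adjacency matrix on their union are a fixed function of positions $t-c,\dots,t+c$ of the word $\triangleright x\triangleleft$, padded with blanks.

Such a family is described by a finite table. Given two families, a test *recognizes* the set of words $x$ for which it distinguishes $G_x$ from $H_x$.

**Theorem 5.** *On pairs of locally generated families:*

1. *Rooted isomorphism and Layer $k$-WL recognize only regular languages.*
2. *Every language accepted by a two-way alternating finite automaton with $k-1$ heads is recognized by both $k$-WL and Local $k$-WL on some pair. The pair can be computed from the automaton, and $G_x\not\cong H_x$ for all $x$.*
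3. *The languages recognized by $k$-WL for some $k$ are exactly those in P. The same holds for Local $k$-WL.*

*Proof.* (1) The constant-memory sweeps of Theorem 3 and Section 2.2 are finite automata, once the current window of $x$ is added to the state.

(2) On input $x$, the automaton is a program of range $|x|+2$ whose counters are the head positions. Its states and shifts do not depend on $x$, each shift has entries in $\{-1,0,1\}$, and its guards test the letters under the heads.

Apply Lemma 4. Put the blocks with coordinate $t$ in column $t+1$ for rows $i<k$, and in column $\lfloor t/(k-1)\rfloor+1$ for row $k$. Every edge axiom then joins equal or consecutive columns, and is determined by a bounded window of $\triangleright x\triangleleft$. The remaining axioms form a fixed set $W$ supported in the first column. Reroute them by Lemma 3 and put the constantly many new blocks in that column. Lemma 1 now gives locally generated families that recognize the language.

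To make every pair non-isomorphic, first add a fixed system on new blocks to the first column. Take a cubic graph of girth above $30p$, regard its vertices as gates, and subdivide each edge by a wire. Use the edge axioms of Lemma 4, with one right-hand side changed to $1$. Their total sum is $0=1$, so there is no solution.

This added system is not refutable. As in (N1), every derivable equation is a sum over a forest, and a nonempty forest has nonempty support. By induction, every derivable equation of a disjoint union is a sum of one derivable equation from each part. So the addition does not change refutability.

(3) Each recognized language is in P, since the graphs can be built and compared in polynomial time. Conversely, every language in P is accepted by a two-way alternating finite automaton with some number of heads (Chandra, Kozen and Stockmeyer, 1981; King, 1988). Apply (2). ∎

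For example, over a one-letter alphabet the graphs repeat a single piece between fixed ends. For some $k$ and some choice of these pieces, $k$-WL distinguishes $G_x$ from $H_x$ exactly when $|x|$ is prime.

Roy et al. suggest choosing $k$ from the local structure of the host graph. Width $w$ guarantees that dimension $2w-1$ suffices, but the best choice cannot be computed.

**Corollary 2.** *Fix $k\ge3$. Given locally generated families with $G_x\not\cong H_x$ for all $x$, it is undecidable whether Local $k$-WL distinguishes every pair $(G_x,H_x)$. The same holds for $k$-WL. Hence the least sufficient dimension is uncomputable.*

*Proof.* Two heads can compare consecutive configurations of a given Turing machine. So a two-head automaton can accept exactly the words that do not encode a halting computation on empty input. It accepts all words if and only if the machine does not halt. Apply Theorem 5(2). ∎

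Table 1 collects the comparison.

| Test | Time at width $Ck$ | Passes × memory at width $Ck$ | Languages, over all widths and $k$ |
|---|---|---|---|
| Layer $k$-WL | $O(n)$ | $O(1)$ | only regular |
| $k$-WL, Local $k$-WL | not $O(n^{k-1-\varepsilon})$ | at least $n/\mathrm{polylog}\,n$ | exactly P |
| Rooted isomorphism | $O(n)$ | $O(1)$ | only regular |

*Table 1: The resource bounds are for fixed $k\ge3$.*

## 8 Conclusion

The strongest known time lower bound for $k$-WL equivalence already holds on graphs with $O(k)$ vertices per BFS layer. On these graphs a weaker test and a complete test both take linear time, while reproducing $k$-WL exactly is expensive. A layerwise model with constant memory must therefore either miss some pairs that $2$-WL separates or separate some pairs that Local $k$-WL does not.

We have not optimized the constant $C$, and our method does not cover $k=1$. The gap between the exponents $k-1$ and $k+1$ remains, as it does for unrestricted graphs. We also leave open whether some isomorphism-invariant test that is at least as expressive as $k$-WL runs in time $w^{O(k)}n$ for all widths $w$.
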